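# Recurrence and Transience of Nash Equilibria in Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

When the payoffs of a game are available only through simulation, its Nash equilibria are commonly estimated by solving the game of sample means. Every limit point of these estimates is known to be a true equilibrium. We determine which true equilibria arise in this way. Call an equilibrium *recurrent* if the empirical equilibria approach it along some sequence of sample sizes, and *permanent* if they approach it along the whole sequence. Our first contribution is an exact geometric test for both properties in any finite game. It shows that they are decidable and are the same for all noise distributions with finite variance and a bounded density. Our second contribution is an analogue of Pólya's theorem for two-player games. Each equilibrium has an explicit *defect* $k$, is found from $n$ Gaussian samples with probability of order $n^{-k/2}$, and is recurrent exactly when $k\le2$. It is permanent exactly when it is regular. Finally, we show that three-player games behave differently. In particular, the empirical equilibrium set can converge almost surely to the true one although arbitrarily small payoff changes destroy an equilibrium.

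Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis; G.3 [**Probability and Statistics**]

General Terms: Theory, Economics

Additional Key Words and Phrases: Empirical game, Nash equilibrium, random walk, semialgebraic set

## 1. INTRODUCTION

An analyst who studies a game by simulation typically averages the payoff samples, solves the resulting game, and repeats the exercise as more samples arrive. Vorobeychik [2010] proved that this procedure eventually reports only profiles close to true equilibria. He also observed, using a game with constant payoffs, that the converse fails. The failure is not confined to artificial examples. Two policies that differ only in contingencies which never arise have equal expected payoffs, and separate simulation runs break such ties at random.

In this work we ask which equilibria the analyst will keep finding. Classical notions of stability do not settle this, since they concern all small perturbations of a game, whereas a simulation produces one random sequence of them. Nor does the central limit theorem, since an equilibrium can appear with vanishing probability and still appear infinitely often.

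We give an exact answer for every finite game, based on a criterion for a sample mean to visit a semialgebraic set infinitely often. For two players the criterion reduces to comparing the dimension of a polytope of equilibria with that of an affine space. A difference of at most two gives recurrence, and a larger difference gives transience. With three players, an equilibrium may be found with probability at least $n^{-0.01}$ and yet be found only finitely often. It may also be unstable in the classical sense and yet be missed only finitely often.

## 2. RELATED WORK

### 2.1 Simulation-Based Games and Stability of Equilibria

The asymptotic analysis of Vorobeychik [2010] has been followed by finite-sample guarantees [Tuyls et al. 2020; Areyan Viqueira et al. 2019]; Wellman et al. [2024] survey the area. If payoffs are estimated to within $\epsilon$, every true equilibrium is an empirical $2\epsilon$-equilibrium, and each of those is a true $4\epsilon$-equilibrium. These results recover all equilibria by enlarging the estimator. To our knowledge, the limits of the exact empirical equilibria have not been identified.

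Wu and Jiang [1962] introduced essential equilibria, which survive all small payoff perturbations. The regular equilibria of Harsanyi [1973] are essential [van Damme 1991]. Jansen [1981] proved the converse for isolated equilibria of two-player games. Our Theorem 5.4 reaches his conclusion from a weaker, probabilistic hypothesis and without isolation. Our three-player examples borrow the idea of encoding polynomial equations as indifference conditions from Datta [2003].

### 2.2 Random Walks and Set-Valued Estimators

The closest probabilistic work concerns sets of Fréchet means. Mosina and Ushakov [2009] use recurrence of lattice walks to show that sample mean sets on graphs recover the population set. Schötz [2020] applies the theorem of Pólya [1921] to an example involving coordinatewise medians, and Evans and Jaffe [2020] give conditions for two-sided convergence. The connection between recurrence and set-valued estimation is therefore not ours. What games require in addition is a treatment of targets that are curved and arbitrarily thin.

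The threshold between codimensions two and three goes back to Dvoretzky and Erdős [1951], and Wiener's test decides whether a walk visits a fixed set infinitely often [Itô and McKean 1960]. In our problem the target of the walk dilates with time. Drton [2009] obtains limit laws in semialgebraic statistical models from tangent cones. Recurrence also depends on how thick a set is around its tangent cone.

## 3. EMPIRICAL GAMES AND THEIR LIMITING EQUILIBRIA

Consider $m$ players with finite pure strategy sets $A_i$. Let $A=\prod_iA_i$, and let $S$ be the set of mixed strategy profiles. A game is a payoff vector $u\in\mathbb R^D$, where $D=m|A|$, and we assume $D\ge3$. Its set of Nash equilibria is $\mathcal N(u)$. Distances are measured in the maximum norm, and $B=[-1,1]^D$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Replication $j$ of the simulation returns $u+\xi_j$.

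ASSUMPTION 3.1. *The vectors $\xi_j$ are i.i.d., with mean zero, finite variance, and a bounded density on $\mathbb R^D$.*

Different entries of $\xi_j$ may be dependent. Put $W_n=\xi_1+\dots+\xi_n$ and $e_n=W_n/n$. The *empirical game* is $u+e_n$, and we write $\mathcal N=\mathcal N(u)$ and $\mathcal N_n=\mathcal N(u+e_n)$.

By the local limit theorem [Bhattacharya and Ranga Rao 1976], the density of $\sqrt n\,e_n$ converges uniformly to a nondegenerate Gaussian density. Hence, for Borel sets $Y$, any fixed $\rho$, and large $n$,

$$\Pr\{e_n\in Y\}\le Cn^{D/2}\operatorname{vol}Y,\tag{1}$$

$$\Pr\{e_n\in Y\}\ge cn^{D/2}\operatorname{vol}Y\quad\text{if }Y\subset\rho n^{-1/2}B.\tag{2}$$

DEFINITION 3.2. *A profile $s$ is* recurrent *if $\liminf_n\operatorname{dist}(s,\mathcal N_n)=0$ a.s., and* transient *otherwise. It is* permanent *if $\operatorname{dist}(s,\mathcal N_n)\to0$ a.s.*

REMARK 3.3. *For an open set $V$, the events that $\mathcal N_n$ meets $V$ infinitely often, and that it does so for all large $n$, have probability zero or one by the Hewitt–Savage law. Letting $V$ range over a countable base shows that the upper and lower Kuratowski limits of $\mathcal N_n$ are almost surely the sets of recurrent and permanent profiles, respectively.*

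An equilibrium $s$ is *essential* if $\operatorname{dist}(s,\mathcal N(u+e))\to0$ as $e\to0$. It is *regular* if every pure best response is played with positive probability and the indifference equations on its supports have a nonsingular Jacobian. The implicit function theorem, the strong law, and Theorem 5.3 of Vorobeychik [2010] give

$$\text{regular}\Rightarrow\text{essential}\Rightarrow\text{permanent}\Rightarrow\text{recurrent}\Rightarrow\text{Nash}.$$

By compactness, $\mathcal N_n\to\mathcal N$ a.s. in Hausdorff distance exactly when every equilibrium is permanent.

We call a set $X\subset\mathbb R^D$ *recurrent* if a.s. $e_n\in X$ infinitely often, and *transient* if a.s. this happens finitely often. Define

$$X(s,\delta)=\{e:\operatorname{dist}(s,\mathcal N(u+e))<\delta\}.$$

Then $s$ is recurrent when $X(s,\delta)$ is recurrent for all $\delta>0$, and permanent when its complement is transient for all $\delta>0$. By quantifier elimination these sets are *semialgebraic*, that is, Boolean combinations of finitely many polynomial inequalities.

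## 4. A RECURRENCE TEST FOR FINITE GAMES

Let $\alpha$ be a pair of coordinates of $\mathbb R^D$. Write a point as $x=(z,v)$, where $v\in\mathbb R^2$ holds the coordinates in $\alpha$ and $z=\pi_\alpha x$ holds the others. The section of $X$ at scale $r$ is

$$X_\alpha(r,z)=\{v\in[-1,1]^2:r(z,v)\in X\}.$$

We call $z\in[-1,1]^{D-2}$ *$\alpha$-thick* if $\liminf_{r\downarrow0}r^{-2}\operatorname{area}X_\alpha(r,z)>0$.

THEOREM 4.1. *A semialgebraic set $X$ is recurrent if, for some $\alpha$, the $\alpha$-thick points have positive measure. Otherwise it is transient.*

The proof is in Appendix A. At $r=n^{-1/2}$, thickness says that two coordinates of $W_n$ have a target whose area is bounded below, as in the return of a planar walk to a disk. The theorem asserts that this is the only way in which recurrence can occur. Since Assumption 3.1 is preserved by invertible linear maps, the test may be applied in any linear coordinates.

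COROLLARY 4.2. *A semialgebraic set $X$ is transient if either*

(a) *$\operatorname{vol}(X\cap rB)=o(r^{D+2})$ as $r\downarrow0$, or*

(b) *some surjective linear map $\Lambda:\mathbb R^D\to\mathbb R^3$ satisfies $\|\Lambda e\|=o(\|e\|)$ as $e\to0$ in $X$.*

PROOF. If the thick points have positive measure, Fubini's theorem and Fatou's lemma contradict (a). Under (b), $X_\alpha(r,z)$ is empty for small $r$ unless $z\in\pi_\alpha(\ker\Lambda)$, which is a proper subspace of $\mathbb R^{D-2}$. □

COROLLARY 4.3. *In every finite game, the recurrent equilibria and the permanent equilibria form semialgebraic sets that are the same for all noise satisfying Assumption 3.1. Membership is decidable when $u$ and $s$ have algebraic entries.*

PROOF. The test does not refer to the noise. By Lemma A.2, thickness for $X(s,\delta)$ or its complement is expressed by a computable first-order formula in $(u,s,\delta,z)$. A semialgebraic set has positive measure exactly when it contains a ball. Quantifying over $\delta$ and eliminating quantifiers gives the result. □

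## 5. TWO-PLAYER GAMES

### 5.1 Recurrent Equilibria

Let $m=2$, and let $J=(J_1,J_2)$ be a pair of nonempty sets $J_i\subset A_i$. We call $J$ *balanced* if $|J_1|=|J_2|$. Let $H_J$ be the affine space of pairs $t=(t_1,t_2)$ in which $t_i\in\mathbb R^{A_i}$ vanishes outside $J_i$ and sums to one. Negative entries are allowed. Define

$$L_J=\{t\in H_J:\ u_i(a,t_{-i})\text{ is constant over }a\in J_i,\ i=1,2\},\qquad P_J=L_J\cap\mathcal N.$$

Thus $L_J$ is the affine space of solutions to the indifference equations, and $P_J$ is the polytope of equilibria within it.

DEFINITION 5.1. *The* defect *of $s\in\mathcal N$ is*

$$k(s)=\min\{\dim L_J-\dim P_J:\ J\text{ is balanced and }s\in P_J\},$$

*with $k(s)=\infty$ if there is no such $J$.*

THEOREM 5.2. *Let $s$ be an equilibrium of a two-player game.*

(a) *Under Gaussian noise, for every sufficiently small fixed $\delta>0$,*
$$\Pr\{\operatorname{dist}(s,\mathcal N_n)<\delta\}=\Theta(n^{-k(s)/2}).$$
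*If $k(s)=\infty$, the probability is exponentially small.*

(b) *Under any noise satisfying Assumption 3.1, $s$ is recurrent if and only if $k(s)\le2$.*

The proof is in Appendix B. The upper limit of $\mathcal N_n$ is therefore the union of those $P_J$ with $J$ balanced that have codimension at most two in $L_J$. Under Gaussian noise, the expected number of sample sizes $n\le N$ at which $s$ is found has order $N$, $\sqrt N$, or $\log N$ for defects 0, 1, and 2. For larger defects it is bounded.

In a constant game with $|A_1|\le|A_2|$, the defect is zero if player 2 uses at most $|A_1|$ strategies, and infinite otherwise. Every intermediate value occurs in other games.

EXAMPLE 5.3. Let $h\ge2$, and take rows $1,\dots,h$ and columns $0,\dots,h$. The row player receives 1 at $(1,j)$ for $j\ge1$, and 0 elsewhere. The column player receives 1 in column 0, $h$ at each $(j,j)$, and 0 elsewhere. The uniform mixture of rows against column 0 is an equilibrium $s$.

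A balanced $J$ with $s\in P_J$ consists of all rows, column 0, and $h-1$ other columns. On $L_J$ the row mixture is uniform and the weights of those $h-1$ columns sum to zero. Hence $\dim L_J=h-2$, while nonnegativity gives $P_J=\{s\}$. So $k(s)=h-2$, and $s$ is recurrent exactly when $h\le4$.

### 5.2 Permanent Equilibria

THEOREM 5.4. *For an equilibrium $s$ of a two-player game, the following are equivalent:* (i) *$s$ is regular;* (ii) *$s$ is permanent;* (iii) *$\operatorname{dist}(s,\mathcal N_n)\to0$ in probability.*

The proof is in Appendix C. For two players, then, the converse of the consistency theorem of Vorobeychik [2010] holds exactly when every equilibrium is regular.

## 6. THREE-PLAYER GAMES

### 6.1 Two Separations

For two players and Gaussian noise, an equilibrium is recurrent exactly when the probabilities of finding it have a divergent sum. Moreover, permanent and essential equilibria coincide. Neither statement extends to three players.

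THEOREM 6.1. *For every $\gamma>0$, some three-player game has an isolated, completely mixed equilibrium $s$ that is transient although, for every $\delta>0$ and all large $n$,*
$$\Pr\{\operatorname{dist}(s,\mathcal N_n)<\delta\}\ge n^{-\gamma}.$$

THEOREM 6.2. *Some three-player game with eight strategies per player has finitely many equilibria, all permanent, of which one is not essential. Thus $\mathcal N_n\to\mathcal N$ a.s. in Hausdorff distance, although $\mathcal N(\cdot)$ is discontinuous at $u$.*

The proofs are in Appendix D. Both constructions produce a cusp of perturbations around a subspace of codimension three. In the first game the equilibrium survives only inside the cusp, and in the second it is lost only inside the cusp.

### 6.2 Discussion

Theorem 6.1 depends on the accumulation of samples. An analyst who drew fresh data for each $n$ would, for $\gamma\le1$, find $s$ infinitely often by the Borel–Cantelli lemma.

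The density assumption also matters. With lattice-valued noise, exact ties between estimates can recur and produce further equilibria. If the noise is confined to a subspace, as when symmetry is imposed on the estimates, Section 4 applies within that subspace provided the noise has a bounded density there. We do not claim the formula of Section 5 in that case.

## 7. CONCLUSION

We have identified the almost sure upper and lower limits of the empirical equilibrium set in every finite game. Under Assumption 3.1, both are determined by the payoffs alone. For two players they consist of the equilibria of defect at most two and the regular equilibria, respectively. For three players, surviving simulation noise is strictly weaker than surviving all small perturbations.

# Appendix

## A. PROOF OF THEOREM 4.1

Besides quantifier elimination, we use the following standard facts [Bochnak et al. 1998; Yomdin and Comte 2004].

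- A semialgebraic set is a finite union of smooth manifolds, and a semialgebraic function is continuous almost everywhere.
- A nonnegative semialgebraic function of $r>0$ either vanishes for small $r$ or is asymptotic to $cr^b$ with $b$ rational.
- For $t\le1$, the $t$-neighborhood of a compact semialgebraic set of codimension at least three has volume $O(t^3)$.

### A.1 Recurrence

CLAIM A.1. *If every section of a Borel set $Y$ parallel to the $\alpha$-plane has area at most one, then $\Pr\{W_j\in Y\}\le C/j$, with $C$ independent of $Y$.*

PROOF. The density of $W_2$ is continuous, being a convolution of two $L^2$ functions. Its law is therefore a mixture that gives positive weight to the uniform law on an axis-parallel cube.

Group the steps into $\lfloor j/2\rfloor$ pairs. Condition on which pairs use the uniform component, say $L$ of them, and on all other steps. A sum of $L\ge1$ such uniform vectors has independent coordinates, each with density at most $C/\sqrt L$. Conditioning also on its coordinates outside $\alpha$ bounds the probability by $C/(L+1)$, and this bound is trivial for $L=0$. Since $L$ is binomial, $E[1/(L+1)]\le C/j$. □

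Suppose the $\alpha$-thick points have positive measure. Then there are a set $Z$ of positive measure and $c_0,r_0\in(0,1)$ such that $\operatorname{area}X_\alpha(r,z)\ge c_0r^2$ for all $z\in Z$ and $r<r_0$.

Take $r=n^{-1/2}$. The sections of $nX\cap\sqrt nB$ over $\sqrt nZ$ have area at least $c_0$. Cut each by a half-plane $\{v_1\le\text{const}\}$ to make its area exactly $c_0$, and let $Y_n$ be the union of the results. The event $E_n=\{W_n\in Y_n\}$ implies $e_n\in X$.

Since $\operatorname{vol}Y_n=cn^{(D-2)/2}$, inequality (2) gives $\Pr(E_n)\ge c/n$ for large $n$. Claim A.1, applied to $Y_j$ and to translates of $Y_n$, gives

$$\Pr(E_j\cap E_n)\le\frac{C}{j(n-j)}\qquad(j<n).$$

By the inequality of Kochen and Stone [1964],

$$\Pr\{E_n\text{ i.o.}\}\ge\limsup_N\frac{\big(\sum_{n\le N}\Pr(E_n)\big)^2}{\sum_{j,n\le N}\Pr(E_j\cap E_n)}>0,$$

because the numerator is at least $c\log^2N$ and the denominator is at most $C\log^2N$. The Hewitt–Savage law now shows that $X$ is recurrent.

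### A.2 Transience

Area is not a semialgebraic function of parameters, so we first replace it by a quantity that is.

LEMMA A.2. *There are semialgebraic functions $\omega_\alpha(r,z)$ and a rational $\beta>2$ such that:*

(a) *$\omega_\alpha\le\operatorname{area}X_\alpha(r,z)\le\omega_\alpha\,(1+\log(4/\omega_\alpha))$, the last expression being 0 when $\omega_\alpha=0$;*

(b) *$z$ is $\alpha$-thick if and only if $\liminf_{r\downarrow0}r^{-2}\omega_\alpha(r,z)>0$;*

(c) *if $z$ is not $\alpha$-thick, then $\omega_\alpha(r,z)<r^\beta$ for all small $r$.*

*A formula defining $\omega_\alpha$ can be computed from one defining $X$, uniformly in any parameters.*

PROOF. Let $\ell(v_1)$ be the length of $\{v_2:(v_1,v_2)\in X_\alpha(r,z)\}$, and put

$$\omega_\alpha(r,z)=\sup_{\lambda>0}\ \lambda\cdot\operatorname{length}\{v_1:\ell(v_1)>\lambda\}.$$

By cylindrical decomposition, the members of a semialgebraic family of subsets of the line consist of a computably bounded number of points and intervals. Their total length is therefore first-order definable, and so is $\omega_\alpha$.

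The left inequality in (a) is Markov's. The right one follows from $\operatorname{area}X_\alpha(r,z)\le\int_0^2\min(2,\omega_\alpha/\lambda)\,d\lambda$.

For each $z$, the graph of $\omega_\alpha(\cdot,z)$ lies in a plane algebraic curve whose degree is bounded independently of $z$. If $\omega_\alpha\sim cr^b$, two monomials in the equation of that curve must have the same order in $r$. Hence only finitely many exponents $b$ occur. Choose $\beta>2$ below all those that exceed 2. By (a), $z$ is thick exactly when $\omega_\alpha(\cdot,z)$ has an exponent $b\le2$. This proves (b) and (c). □

Assume from now on that the $\alpha$-thick points are null for every $\alpha$. Write $H^t$ for the closed $t$-neighborhood of a set $H$.

LEMMA A.3. *There are $\kappa\in(0,1)$ and a compact semialgebraic set $H$ of dimension at most $D-3$ such that, for small $r$,*

$$X\cap rB\subset rH^{r^\kappa}\cup Y_r,\qquad\text{where }\operatorname{vol}Y_r\le Cr^{D+2+\kappa}.$$

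PROOF. Let

$$Z_\alpha=\{(r,z)\in(0,1]\times[-1,1]^{D-2}:\omega_\alpha(r,z)\ge r^\beta\},\qquad Z_\alpha^0=\{z:(0,z)\in\overline{Z_\alpha}\}.$$

The semialgebraic function $z\mapsto\inf(\{r:(r,z)\in Z_\alpha\}\cup\{1\})$ is continuous almost everywhere. By Lemma A.2(c), it is also positive almost everywhere. A point with both properties is not in $Z_\alpha^0$, so $Z_\alpha^0$ is null.

Next let

$$K=\{(r,x)\in(0,1]\times B:(r,\pi_\alpha x)\in Z_\alpha\text{ for every }\alpha\},\qquad H=\{0\}\cup\{x:(0,x)\in\overline K\}.$$

Every projection $\pi_\alpha H\subset Z_\alpha^0\cup\{0\}$ is null. If $H$ contained a manifold of dimension $D-2$, some $\pi_\alpha$ would be a local diffeomorphism at a point of it, which is impossible. Thus $\dim H\le D-3$.

The function $r\mapsto\sup\{\operatorname{dist}(x,H):(r,x)\in K\}$, with $\sup\emptyset=0$, is semialgebraic and tends to zero by compactness. It is therefore at most $r^\kappa$ for small $r$, for some positive $\kappa<\min(1,\beta-2)$.

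Finally, let $Y_r$ consist of the points $rx\in X\cap rB$ with $(r,x)\notin K$. Each lies in a section with $\omega_\alpha<r^\beta$. Lemma A.2(a) and Fubini's theorem give $\operatorname{vol}Y_r\le Cr^{D+\beta}\log(2/r)$. □

We now bound the probability of visiting $X$ during $N\le n<2N$, for large $N$. Set

$$\eta=\frac{\kappa}{8(D+3)},\qquad r=N^{-1/2+\eta},\qquad t=N^{-\kappa/4}\ge r^\kappa.$$

By Lemma A.3, a visit requires one of three events.

*The mean leaves $rB$.* By Kolmogorov's inequality, this has probability at most $CN/(Nr)^2=CN^{-2\eta}$.

*The mean visits $Y_r$.* By (1), this has probability at most $CN^{1+D/2}r^{D+2+\kappa}\le CN^{-3\kappa/8}$.

*The mean visits $r(B\cap H^t)$.* Let $p$ be the probability of this event, and let $\tau$ be the time of the first such visit in the block. For $0\le j\le t^2N$,

$$\|e_{\tau+j}-e_\tau\|\le\|W_{\tau+j}-W_\tau\|/N+t^2r.$$

By the strong Markov property and Chebyshev's inequality, the right side is at most $2tr$ with conditional probability at least $1-CN^{-2\eta}\ge1/2$. The expected number of visits to $rH^{3t}$ during $[N,3N]$ is therefore at least $pt^2N/2$. By (1) and the neighborhood bound, it is at most $CN^{1+D/2}r^Dt^3$. Hence $p\le CtN^{\eta D}\le CN^{-\kappa/8}$.

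All three bounds are summable as $N$ ranges over powers of two. The Borel–Cantelli lemma shows that $X$ is transient. □

## B. PROOF OF THEOREM 5.2

Fix $J$, choose $a_i^0\in J_i$, and let $q=\dim H_J=|J_1|+|J_2|-2$. For a payoff vector $w$ and $t\in H_J$, define

$$F_w(t)=\big(w_i(a,t_{-i})-w_i(a_i^0,t_{-i})\big)_{i,\ a\in J_i\setminus\{a_i^0\}}\in\mathbb R^q,$$

$$G_w(t)=\big(w_i(a_i^0,t_{-i})-w_i(b,t_{-i})\big)_{i,\ b\notin J_i}.$$

Both maps are affine in $t$ and linear in $w$. The linear part $M_w$ of $F_w$ is a $q\times q$ matrix. It consists of two blocks, since the $|J_i|-1$ equations of player $i$ involve only the $|J_{-i}|-1$ variables of the opponent.

The set $\mathcal N(w)$ is the union over $J$ of

$$P_J(w)=\{t\in H_J:t\ge0,\ F_w(t)=0,\ G_w(t)\ge0\},$$

and $P_J(u)=P_J$. Accordingly, $X(s,\delta)=\bigcup_JX_J$, where $X_J$ is the set of $e$ for which $P_J(u+e)$ has a point at distance less than $\delta$ from $s$.

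Take $\delta<1$ smaller than the distance from $s$ to every $P_J$ that does not contain it. By compactness, $X_J$ is bounded away from the origin for those $J$, and we may ignore them.

Suppose now that $s\in P_J$. Put $\ell=\dim L_J=\dim\ker M_u$ and $p=\dim P_J$. For $y\in\mathbb R^q$, let $\iota(y)$ be the perturbation that adds $y_{i,a}$ to player $i$'s payoff whenever $i$ plays $a\in J_i\setminus\{a_i^0\}$. Then $F_{\iota(y)}\equiv y$ and $G_{\iota(y)}\equiv0$.

Every perturbation is uniquely of the form $e'+\iota(y)$ with $e'\in E'=\{e:F_e(s)=0\}$. We use $(e',y)$ as linear coordinates, which affects volume estimates only by constants. The indifference equations become

$$y=-(M_u+M_{e'})(t-s).\tag{3}$$

LEMMA B.1. *If $J$ is not balanced, then $X_J$ is null. If $J$ is balanced, then for $r\le1$,*

$$\operatorname{vol}(X_J\cap rB)\le C\delta^pr^{D+\ell-p},$$

*with $C$ independent of $\delta$.*

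PROOF. In the first case the blocks are not square, so the matrix in (3) is singular. For each $e'$, the vector $y$ is then confined to a proper subspace.

In the second case, let $\|e\|\le r$. A point $t\in P_J(u+e)$ satisfies the linear constraints of $P_J$ up to $O(r)$. The error bound of Hoffman [1952] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation. So $\operatorname{dist}(t,P_J)\le Cr$.

The points of $H_J$ with this property that lie within $\delta$ of $s$ have $q$-volume at most $C\delta^pr^{q-p}$. Also $|\det(M_u+M_{e'})|\le Cr^\ell$, since $M_u$ has corank $\ell$. By (3), the possible $y$ have volume at most $C\delta^pr^{q+\ell-p}$. Integration over $e'$ contributes a factor $Cr^{D-q}$. □

LEMMA B.2. *Let $J$ be balanced and $k=\ell-p$. Then $\operatorname{vol}(X_J\cap rB)\ge cr^{D+k}$ for small $r$. If $k\le2$, then $X_J$ is recurrent.*

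PROOF. We have $\det(M_u+rM)=r^\ell(\Delta(M)+O(r))$, where the polynomial $\Delta$ is nonzero exactly when $M$ induces an isomorphism

$$\ker M_u\to\mathbb R^q/\operatorname{range}M_u.$$

As $e'$ ranges over $E'$, the two blocks of $M_{e'}$ and the vector $G_{e'}(s)$ can be prescribed independently. Because the blocks are square, $M_{e'}$ can be chosen to induce such an isomorphism. Hence there is a closed ball $O\subset E'$ on which $\Delta(M_{e'})\ne0$ and $G_{e'}(s)>0$. After scaling, $O$ lies in the unit cube.

For a small constant $\theta>0$, define

$$\Sigma=\{t\in H_J:t\ge0\},\qquad P'=\{t\in P_J:\|t-s\|\le\theta\},\qquad Q_r=(1-r\theta)P'+r\theta\Sigma.$$

For $r\le1$ and $e'\in O$, every $t\in Q_r$ satisfies $t\ge0$, $\|t-s\|\le2\theta<\delta$, and, in each coordinate,

$$G_{u+re'}(t)\ge r\,(G_{e'}(s)-C\theta)\ge0.$$

By (3), $r(e'+\iota(y))\in X_J$ for every $y$ in the convex set

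$$K_r=-r^{-1}(M_u+rM_{e'})(Q_r-s).$$

Since $M_u$ vanishes on $P'-s$, the points of $K_r$ have norm $O(\theta)$, and we may assume $K_r\subset[-1,1]^q$. The set $Q_r$ contains the sum of a $p$-dimensional ball of fixed radius and a $q$-dimensional ball of radius $cr$. Thus

$$\operatorname{vol}K_r\ge c\,r^{-q}\,r^{\ell}\,r^{q-p}=cr^k,$$

uniformly on $O$. Integrating over $O$ proves the first assertion.

Now let $k\le2$. If $q=0$, then $X_J\supset rO$ for all small $r$, and Theorem 4.1 applies directly. Otherwise $q\ge2$. Fix $e'\in O$. As $r\to0$, the sets $K_r$ converge in Hausdorff distance to

$$K_0=-\theta M_u(\Sigma-s)-M_{e'}(P'-s).$$

Since $\Delta(M_{e'})\ne0$, this convex set has dimension $(q-\ell)+p\ge q-2$. Some coordinate projection $\pi:\mathbb R^q\to\mathbb R^{q-2}$ therefore maps $K_0$ onto a set containing a ball, say with center $z_0$ and radius $3\rho$. By convexity, $\pi K_r$ contains the concentric ball of radius $2\rho$ for small $r$.

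Some section of $K_r$, over a point $z_r^*$, has area at least $cr^k$. For a sufficiently small fixed $\lambda>0$, every $z$ within $\rho$ of $z_0$ can be written as $\lambda z_r^*+(1-\lambda)z'$ with $z'\in\pi K_r$. By convexity, the section over $z$ then has area at least $c\lambda^2r^k\ge c\lambda^2r^2$. (When $q=2$ there is only one section, and this step is unnecessary.)

There are finitely many choices of $\pi$. By Fubini's theorem, one of them has a set of thick points $(e',z)$ of positive measure, and Theorem 4.1 applies. □

PROOF OF THEOREM 5.2. If $k=k(s)$ is finite, the two lemmas give

$$\operatorname{vol}(X(s,\delta)\cap rB)=\Theta(r^{D+k})\quad\text{as }r\downarrow0.$$

If $k=\infty$, this volume is zero for small $r$. Part (b) follows from Lemma B.2 when $k\le2$, and from Corollary 4.2(a) otherwise.

The lower bound in (a) follows from (2). For the upper bound, note that the volume is at most $Cr^{D+k}$ for all $r>0$, and that the Gaussian density of $e_n$ is at most $Cn^{D/2}\exp(-cn\|e\|^2)$. Summing over the shells $j\le\sqrt n\|e\|<j+1$ gives

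$$\Pr\{e_n\in X(s,\delta)\}\le Cn^{-k/2}\sum_{j\ge0}(j+1)^{D+k}\exp(-cj^2).$$

When $k=\infty$, the probability is at most $\Pr\{\|e_n\|\ge r_0\}$ for some fixed $r_0>0$, which is exponentially small. □

## C. PROOF OF THEOREM 5.4

Only (iii) ⇒ (i) needs proof. Suppose $s$ is not regular. Call $J$ *simple* if it is balanced and $L_J=\{s\}$. For every other $J$, Lemma B.1 and the remarks preceding it give, for small $\delta$ and $r$,

$$\operatorname{vol}(X_J\cap rB)\le C\max(\delta,r)\,r^D.\tag{4}$$

We claim that there is a ball $O\subset\mathbb R^D$, independent of $\delta$, such that $rO$ misses $X_J$ for all simple $J$ and all small $r$. If no $J$ is simple, there is nothing to prove.

Otherwise some player, say player 1, has an unused pure best response $b$. Indeed, if there were none, the only $J$ with $s\in P_J$ would be the pair of supports, and its being simple would make $s$ regular. Define

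$$e_1^*(a_1,a_2)=\mathbf 1\{a_1=b\},\qquad e_2^*(a_1,a_2)=u_2(b,a_2).$$

This perturbation rewards $b$ and makes player 2 respond as if player 1 trembled onto $b$.

Let $J$ be simple. For $e$ near $e^*$ and small $r$, the equation $F_{u+re}(t)=0$ has a unique solution $t\in H_J$, which is smooth in $(r,e)$. Let $g(r,e)$ be $t_1(b)$ if $b\in J_1$, and the $b$-component of $G_{u+re}(t)$ otherwise. Then $g(0,e)=0$, and $re\in X_J$ requires $g(r,e)\ge0$. At $e=e^*$ there are two cases.

- If $b\in J_1$, player 2's equations are solved by $t_1=(1+r)s_1-r\mathbf 1_b$. Hence $g(r,e^*)=-r$.
- If $b\notin J_1$, player 1's equations are unchanged, so $t_2=s_2$. Again $g(r,e^*)=-r$.

Thus $\partial_rg<0$ near $(0,e^*)$. Since there are finitely many $J$, a small ball $O$ around $e^*$ has the claimed property.

By (4),

$$\operatorname{vol}(rO\setminus X(s,\delta))\ge\big(\operatorname{vol}O-C\max(\delta,r)\big)r^D.$$

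Fix $\delta$ small and put $r=n^{-1/2}$. Inequality (2) gives $\liminf_n\Pr\{\operatorname{dist}(s,\mathcal N_n)\ge\delta\}>0$, so (iii) fails. □

## D. PROOFS FOR SECTION 6

### D.1 The Games

Fix an even integer $d\ge2$ and a sign $\sigma$, and let $\nu=3d+1$. Give $\mathbb R^\nu$ the coordinates $z$ and $w_{j,l}$, for $1\le j\le3$ and $1\le l\le d$. Define a biaffine map $Q:\mathbb R^\nu\times\mathbb R^\nu\to\mathbb R^\nu$ with components

$$w_{j,l+1}-w_{j,1}w'_{j,l}\ \ (l<d),\qquad w_{j,1}w'_{j,d},\qquad zz'+\sigma\sum_jw_{j,d},$$

where primes refer to the second argument. We call the four components of the last two kinds *terminal*.

For each player $i$, choose an invertible matrix $T_i$ and a simplex in $\mathbb R^\nu$ that contains the origin in its interior. The vertices $v_{i,a}$ are the player's $\nu+1$ pure strategies, and a mixed strategy is identified with its barycenter $x_i$. Set

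$$u_i(x)=\langle T_ix_i,\Phi_i(x)\rangle,\qquad \Phi_1=x_2-x_3,\quad \Phi_2=x_1-x_3,\quad \Phi_3=Q(x_1,x_2).$$

These payoffs are affine in each $x_i$, so they form the mixed extension of a finite game. A completely mixed profile is an equilibrium exactly when $\Phi(x)=0$. Writing $w_j=w_{j,1}$, this forces $x_1=x_2=x_3$, then $w_{j,l}=w_j^l$, then $w_j=0$, and finally $z=0$. The profile $s$ given by $x=0$ is thus the only completely mixed equilibrium, and it is isolated.

In the game $u+e$, the equations for a completely mixed equilibrium are $\Phi(x)+\varphi(x,e)=0$, where $\varphi$ is polynomial and linear in $e$. For $y\in\mathbb R^4$, let $\iota(y)$ add to $u_3$ the linear function of $x_3$ that subtracts $y$ from the terminal equations and leaves the others unchanged. Write $e=e'+\iota(y)$, with $e'$ in a fixed complement of $\iota(\mathbb R^4)$.

Let $\zeta=(w_1,w_2,w_3,z)$ denote these four coordinates of $x_1$. At the origin, the nonterminal equations have an invertible Jacobian in the remaining $3\nu-4$ variables. The implicit function theorem expresses those variables as smooth functions of $(\zeta,e')$. The terminal equations become

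$$\Big(w_1^{d+1},\,w_2^{d+1},\,w_3^{d+1},\ z^2+\sigma\sum_jw_j^d\Big)=y+g(\zeta,e'),$$

where $g$ is smooth and $g(\zeta,0)=0$. Put $(a,b)=y+g(0,e')\in\mathbb R^3\times\mathbb R$. For small $e$, the equilibria near $s$ correspond to the small solutions of

$$w_j^{d+1}=a_j+O(\|e'\|\|\zeta\|),\qquad z^2+\sigma\sum_jw_j^d=b+O(\|e'\|\|\zeta\|).\tag{5}$$

The error terms are continuous in $\zeta$, and the change of variables $(e',y)\mapsto(e',a,b)$ preserves volume. Moreover, $(a,b)=O(\|e\|)$ and $a=\Lambda e+O(\|e\|^2)$ for a surjective linear map $\Lambda:\mathbb R^D\to\mathbb R^3$.

We solve (5) with the Poincaré–Miranda theorem: a continuous map from a box in $\mathbb R^4$ to $\mathbb R^4$ has a zero if each component is negative on the corresponding lower face and positive on the upper face.

### D.2 Proof of Theorem 6.1

Take $\sigma=+1$, and choose $d$ with $3/(2d)<\gamma$.

Let $\delta$ be small, and let $e\in X(s,\delta)$ have small norm $r$. The corresponding solution has $\|\zeta\|\le1$, so the last equation in (5) gives

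$$\|\zeta\|^d\le z^2+\sum_jw_j^d\le Cr.$$

The other equations then give $\|a\|\le Cr^{1+1/d}$. Hence $\|\Lambda e\|=o(\|e\|)$ on $X(s,\delta)$, and $s$ is transient by Corollary 4.2(b).

For the probability bound, fix a small $\theta>0$ and suppose

$$\|e'\|\le\theta r,\qquad\|a\|\le\theta r^{1+1/d},\qquad4r\le b\le5r.\tag{6}$$

On the box $|w_j|\le r^{1/d}$, $0\le z\le3\sqrt r$, the errors in (5) are at most $C\theta r^{1+1/d}$. On the faces $w_j=\pm r^{1/d}$, the term $w_j^{d+1}=\pm r^{1+1/d}$ dominates its equation. In the last equation, the left side minus the right side is at most $-r+o(r)$ at $z=0$, and at least $4r-o(r)$ at $z=3\sqrt r$.

So (5) has a solution in the box, and for any fixed $\delta>0$ we have $e\in X(s,\delta)$ once $r$ is small. The set (6) lies in $CrB$ and has volume $cr^{D+3/d}$. With $r=n^{-1/2}$, inequality (2) gives probability at least $cn^{-3/(2d)}$, which exceeds $n^{-\gamma}$ for large $n$. □

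### D.3 Proof of Theorem 6.2

Take $\sigma=-1$ and $d=2$, so that $\nu=7$.

CLAIM D.1. *The equilibrium $s$ is permanent and not essential.*

PROOF. For $e=\iota(0,0,0,-r)$, the system (5) has no error terms. It requires $w=0$ and $z^2=-r$, so $s$ is not essential.

Fix $\theta\in(0,1)$, and suppose that $r=\|e\|$ is small and $\|a\|\ge8\theta^3r$. Let $\mu_j=(a_j/r)^{1/3}$, so that $2\theta\le\|\mu\|\le C_1$ for a constant $C_1$. Substituting $\zeta=r^{1/3}(\tilde w,\tilde z)$ turns (5), on bounded sets, into

$$\tilde w_j^3-\mu_j^3=O(r^{1/3}),\qquad\tilde z^2-\sum_j\tilde w_j^2=O(r^{1/3}).$$

Consider the box $|\tilde w_j-\mu_j|\le\theta$, $0\le\tilde z\le2(C_1+1)$. On the faces $\tilde w_j=\mu_j\pm\theta$, the $j$th left side has the required sign and absolute value at least $\theta^3/4$. The last left side is at most $-\theta^2$ on the lower face and at least 1 on the upper face. For small $r$ there is therefore an equilibrium within $O(r^{1/3})$ of $s$.

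Since $\theta$ was arbitrary, $\|a\|=o(\|e\|)$ on the complement of $X(s,\delta)$, for each $\delta>0$. The same then holds for $\|\Lambda e\|$, and Corollary 4.2(b) shows that this complement is transient. □

CLAIM D.2. *For almost every choice of the matrices and simplices, every equilibrium other than $s$ is regular.*

PROOF. For a proper subset $Z\subset\{1,2,3\}$, let $V_Z$ be the set of $x\in\mathbb R^{21}$ at which $\Phi_i(x)=0$ exactly for $i\in Z$. Every profile other than $s$ lies in some $V_Z$. The points of $V_Z$ at which $(\Phi_i)_{i\in Z}$ is a submersion form a manifold of dimension $21-7|Z|$. We first check that the remaining points form a set of smaller dimension.

If $3\notin Z$, there are no remaining points. If $3\in Z$, the other equation, when present, just determines $x_3$. It therefore suffices to show that the critical zeros of $Q$ in $\mathbb R^{14}$ have dimension at most six. Writing $t_j=w_{j,2}$, we have

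$$Q=\Big(t_j-w_jw_j',\ \ w_jt_j',\ \ zz'-\sum_jt_j\Big).$$

Its derivative is onto unless one of the four pairs $(w_j,t_j')$, $(z,z')$ is zero. On $Q^{-1}(0)$, the three $w_j'$ are free, each pair $(w_j,t_j')$ lies on a curve, the $t_j$ are then determined, and $(z,z')$ lies on a curve. Setting one pair to zero leaves at most six dimensions, as required. Partition the lower-dimensional remainder of $V_Z$ into finitely many manifolds.

Now consider an equilibrium in $V_Z$ with supports $J_i$ and sets of pure best responses $K_i\supset J_i$, and fix $a_i^0\in J_i$. For $i\in Z$ we have $|K_i|=8$. The equilibrium satisfies two groups of equations:

- the barycentric coordinates of $x_i$ outside $J_i$ vanish, for each $i$;
- $\langle T_i(v_{i,a}-v_{i,a_i^0}),\Phi_i(x)\rangle=0$, for $i\notin Z$ and $a\in K_i\setminus\{a_i^0\}$.

Their total number is $21-7|Z|+\sum_i|K_i\setminus J_i|$.

At every $x\in V_Z$, these equations are submersive in the parameters. Translating the simplices varies the first group freely. Changing the $T_i$ leaves the first group fixed and varies the second freely, because $\Phi_i(x)\ne0$ for $i\notin Z$.

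By the parametric transversality theorem [Guillemin and Pollack 1974], for almost all parameters zero is a regular value of each of these finitely many systems on each of our manifolds. Counting dimensions, an equilibrium must lie on the manifold of dimension $21-7|Z|$ and must have $K_i=J_i$ for all $i$. There the two groups, together with $\Phi_i=0$ for $i\in Z$, have a nonsingular Jacobian. They are the support and indifference equations, so the equilibrium is regular. □

Choose parameters as in Claim D.2. All equilibria are then isolated, so there are finitely many. The regular ones are permanent, and Claim D.1 completes the proof. □
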